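# Making Learning Tolerant to Non-uniform Label Noise without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk minimization under a symmetric loss tolerates label noise whose rate varies with the feature vector, provided that some available classifier is perfect on clean data. We ask what is possible without this proviso. For an arbitrary family of noise processes and any number of classes, we determine the smallest loss of accuracy with which every learning algorithm can be made to work from noisy labels. It equals the value of a finite-dimensional game built from the noise patterns that the family shatters. The loss is zero if and only if the family has finite fat-shattering dimension at every scale and leaves the Bayes class identifiable at each single point. The noise itself need not be identifiable. For two classes and noise rates whose level sets form a VC class, we show that ordinary risk minimization over decision lists is exactly tolerant. We also find the exact loss of accuracy when each example has several noisy labels. For noise rates up to $\eta$, about $1/(1-2\eta)$ labels per example suffice, up to a logarithm, whereas majority voting needs order $1/(1-2\eta)^2$.

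## 1. Introduction

The chance that a training label is wrong usually depends on the example. Some images are harder to annotate than others, and some sources are less reliable. We may know something about the form of this dependence, but we rarely know the rates.

Ghosh, Manwani and Sastry [1] studied risk minimization under a loss whose values on the two labels add up to a constant. They proved that uniform noise leaves the minimizer unchanged, and that so does non-uniform noise if the minimum clean risk is zero. Without this separability assumption they obtained a weaker guarantee: the risk grows by a factor of at most $1/(1-2\eta_{\max})$, where $\eta_{\max}$ is the largest noise rate. They closed by proposing to measure the *degree of noise tolerance* of a method by the clean accuracy that noise takes away from it.

Most classification problems are not separable by the models we fit to them. This leaves two questions. Which kinds of noise can be tolerated exactly without separability? For the other kinds, how much accuracy must be lost?

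We answer both questions for every family of noise processes. Noise can do harm in two ways. It can make the better class ambiguous at a single point, as unknown class-conditional noise does. It can also vary so freely between points that it correlates with the labels in a way no finite sample detects. We show that these are the only obstacles, and we compute their combined cost.

Section 2 reviews earlier work and lists our contributions. Section 3 gives the definitions. Section 4 contains the theorems, Section 5 works through examples, and Section 6 concludes. Two lemmas are proved in the appendix.

## 2. Prior Work

Earlier methods either train on the noisy labels directly or first try to determine the noise.

### 2.1. Approaches That Ignore the Noise

The tolerance of the 0–1 loss was proved in [2]. It was extended to symmetric losses in [1] and to several classes in [3]. Symmetry is also necessary if uniform noise is to preserve the ordering of all classifiers by risk [4].

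Flipping labels at a rate $\eta(x)<1/2$ preserves the Bayes classifier [5, 6]. This gives consistency for each fixed distribution, and uniform rates when the Bayes classifier belongs to a known small class [7]. It does not give a distribution-free comparison with the best member of a misspecified class. For that setting, Im and Grigas [8] prove upper and lower bounds proportional to the noise level. Zhu et al. [9] give nearly matching bounds in terms of a pointwise signal strength. These results constrain the size of the noise, and do not use the way it varies across the feature space.

### 2.2. Approaches That Model the Noise

Known class-conditional rates can be corrected for in the loss [10, 1]. Unknown rates can be recovered under extra assumptions on the clean distribution [11]. Without such assumptions even the Bayes classifier may be unidentifiable [12].

Structured models of non-uniform noise include rates that are constant on the cells of a known partition [13], depend on the distance to the true boundary [5], or are built from parts of the example [14]. With three conditionally independent labels, the noise at a point can be identified from their joint law at that point [15].

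Our contributions are the following.

- We give a formula for the optimal degree of noise tolerance of any family of noise processes, with no assumption on the family (Theorem 1).
- We characterize the families that can be tolerated exactly (Theorem 4 and Corollary 5).
- We replace the factor $1/(1-2\eta_{\max})$ of [1] by a shattering ratio that is never larger and often equals one (Corollary 6).
- We give an exactly tolerant risk minimization method that uses neither separability nor noise estimates (Theorem 7).
- We determine the value of repeated labels under arbitrary non-uniform noise (Theorem 8).

Several tools come from other settings. Running a learner on all labelings of an unlabeled sample is the device of Hopkins et al. [16]. Lemma 3 extends the counting proof of Alon et al. [17] from two symbols to several. A qualitative form of it, and a notion close to our shattering, appear in the work of Kerr and Li on topological dynamics [18].

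Our minimax step is related to omniprediction [19] and to Blanc's randomized predictors for adversarial noise [20]. The weight update is from [21]. The decision-list procedure comes from multi-group learning [22, 23], and the use of such guarantees against unknown reweightings appears in [24]. Moment matching for mixtures of binomials is used in [25].

## 3. Problem Statement

### 3.1. Learning from Noisy Labels

Let $\mathcal X$ be the feature space and $\mathcal Y$ a set of $K\ge2$ classes. Observed labels lie in a finite set $\mathcal Z$. For ordinary label noise, $\mathcal Z=\mathcal Y$. We write $\mathcal P(\cdot)$ for the probability vectors on a finite set, $\mathbf 1_y$ for the point mass at $y$, and $\|\cdot\|$ for the $\ell_1$ norm.

A *noise process* $T$ gives the law $T(x,y)\in\mathcal P(\mathcal Z)$ of the observed label of the example $(x,y)$. We write $T(x)$ for the matrix with these rows. The learner knows only that $T$ lies in a nonempty family $\mathcal N$. The clean distribution $D$ on $\mathcal X\times\mathcal Y$ is arbitrary.

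A *learning algorithm* takes an iid sample of a fixed size and a test point. It returns a vector in $\mathcal P(\mathcal Y)$ from which its prediction is drawn. Let $\operatorname{err}(A,D)$ be the probability that $A$, trained on clean examples, misclassifies a fresh clean example. Let $\operatorname{err}(B,D,T)$ be the same probability for an algorithm $B$ whose training labels have passed independently through $T$. We assume the usual measurability conditions, which hold automatically if $\mathcal X$ is countable.

### 3.2. Degree of Noise Tolerance

**Definition 1.** For $\alpha\ge1$, let $\Delta_\alpha(\mathcal N)$ be the infimum of the numbers $\Delta\ge0$ with the following property. For every algorithm $A$ there is an algorithm $B$ such that
$$
\operatorname{err}(B,D,T)\le\alpha\operatorname{err}(A,D)+\Delta
\qquad\text{for all }D\text{ and all }T\in\mathcal N. \tag{1}
$$
We call $\Delta_1(\mathcal N)$ the *optimal degree of noise tolerance*. The family is *tolerable* if $\Delta_1(\mathcal N)=0$.

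The algorithm $B$ may use more examples than $A$, but their number cannot depend on $D$ or $T$. Taking $A$ to be empirical risk minimization gives a comparison with the best classifier in any VC class.

### 3.3. Shattering and Confusions

A *symbol* is a pair $(y,\rho)\in\mathcal Y\times\mathcal P(\mathcal Z)$. It describes an example whose clean label is $y$ and whose observed label has law $\rho$. For a set $P$ of symbols, put
$$
H(P)=\operatorname{conv}\{(\mathbf 1_y,\rho):(y,\rho)\in P\}.
$$
Thus $(p,q)\in H(P)$ means that some mixture of these symbols has clean label law $p$ and observed label law $q$.

**Definition 2.** A finite nonempty set $P$ of symbols is *$\delta$-shattered* on $x_1,\dots,x_k$ if, for every choice of $(y_i,\rho_i)\in P$, some $T\in\mathcal N$ has $\|T(x_i,y_i)-\rho_i\|\le\delta$ for all $i$. The points need not be distinct. Several sets are *jointly shattered* if, for every $k$ and every $\delta>0$, they are all $\delta$-shattered on one common sequence of length $k$.

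**Definition 3.** A *confusion* is a tuple $(p_1,\dots,p_K)$ for which there are jointly shattered sets $P_1,\dots,P_K$ and a single vector $q$ with $(p_j,q)\in H(P_j)$ for all $j$.

A confusion is a list of clean label laws that the noise can make look alike. Its entries may repeat. The cost of making one prediction for all of them is
$$
g_\alpha(p_1,\dots,p_K)=\min_{h\in\mathcal P(\mathcal Y)}\ \max_{j}\Big[1-\langle h,p_j\rangle-\alpha\big(1-\max_y p_j(y)\big)\Big].
$$
Let $G_\alpha(\mathcal N)$ be the supremum of $g_\alpha$ over all confusions. Taking every $P_j$ to be $\{(y,T(x,y))\}$ for one fixed $x,y,T$ shows that $G_\alpha(\mathcal N)\ge0$. Also, $g_1=0$ exactly when the $p_j$ have a most probable class in common.

## 4. Necessary and Sufficient Conditions for Noise Tolerance

Our main result is that confusions account for all the harm that noise can do.

**Theorem 1.** *For every family $\mathcal N$ and every $\alpha\ge1$,*
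$$
\Delta_\alpha(\mathcal N)=G_\alpha(\mathcal N).
$$
*Moreover, for each $\varepsilon>0$ there is a constant $C=C(\mathcal N,\alpha,\varepsilon)$ with the following property. If $A$ uses $n\ge1$ clean examples, then some $B$ using at most $Cn$ noisy examples satisfies (1) with $\Delta=G_\alpha(\mathcal N)+\varepsilon$.*

The proof uses two lemmas, proved in the appendix. Call $(p_1,\dots,p_K)$ a *$(k,\delta)$-confusion* if there are sets $P_j$, all $\delta$-shattered on one sequence of length $k$, and vectors $q,q_1,\dots,q_K$ with $(p_j,q_j)\in H(P_j)$ and $\|q_j-q\|\le\delta$.

**Lemma 2.** *For every $\varepsilon>0$ there are $k$ and $\delta\in(0,1]$ such that every $(k,\delta)$-confusion has $g_\alpha\le G_\alpha(\mathcal N)+\varepsilon$.*

Next let $\Sigma$ be a finite alphabet, $\mathcal S\subseteq\Sigma^N$ and $P\subseteq\Sigma$. Call an index set $I$ *$P$-free* if every word of $P^I$ is the restriction of a word of $\mathcal S$. Subsets of a $P$-free set are $P$-free.

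**Lemma 3.** *Let $|P|=r\ge2$, and suppose that $U\subseteq\{1,\dots,N\}$ contains no $P$-free set of size greater than $\theta N$. Then there is a collection of at most $\exp(3\sqrt r\,\theta^{1/4}N)$ functions $c:U\to P$ such that, for every $s\in\mathcal S$, some $c$ in the collection has $c(i)\ne s_i$ for all $i\in U$.*

**Proof of Theorem 1.** Write $G=G_\alpha(\mathcal N)$.

**Lower bound.** Let $\Delta$ have the property in Definition 1. Let $A$ predict the most frequent label among $n$ clean examples, so that
$$
\operatorname{err}(A,D)\le1-\max_yD(y)+2/\sqrt n .
$$
Let $B$ satisfy (1) for this $A$, and let $m$ be its sample size.

Fix a confusion. Let $\nu_j$ be a distribution on $P_j$ with mean $(p_j,q)$. Choose $x_1,\dots,x_k$ on which all the $P_j$ are $\delta$-shattered.

For each $j$ we build a random problem. Draw symbols $(y_i,\rho_i)$ independently from $\nu_j$, and choose $T\in\mathcal N$ that matches them within $\delta$. Let $D$ return $(x_i,y_i)$ for a uniformly random index $i$. The mean of $1-\max_yD(y)$ is at most $1-\max_yp_j(y)$.

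The $m$ training indices and the test index are distinct except with probability at most $(m+1)^2/k$. Condition on their being distinct. Drawing the noisy labels from the $\rho_i$ instead of from $T$ changes every probability by at most $m\delta$. After this change, and after averaging over the symbols, the noisy labels are iid with law $q$. The test label is independent of everything that $B$ sees and has law $p_j$.

The mean prediction $h$ of $B$ in this experiment therefore does not depend on $j$. Averaging (1) gives, for every $j$,
$$
1-\langle h,p_j\rangle-\alpha\big(1-\max_yp_j(y)\big)\le\Delta+\frac{2\alpha}{\sqrt n}+m\delta+\frac{(m+1)^2}{k}.
$$
So the right side bounds $g_\alpha(p_1,\dots,p_K)$. Let $k\to\infty$ and $\delta\to0$, and then $n\to\infty$. This proves $G\le\Delta$.

**Upper bound.** Fix $\varepsilon\in(0,1)$, take $k,\delta$ from Lemma 2, and put $\Lambda=4/\delta$. We choose $\theta\in(0,1)$ and $N$ at the end. We first describe how to predict the labels of given points $x_1,\dots,x_N$ in order, seeing each noisy label after predicting it.

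*Step 1: rounding.* Round each $\rho\in\mathcal P(\mathcal Z)$ to a point $[\rho]$ of a finite subset of $\mathcal P(\mathcal Z)$, with $\|\rho-[\rho]\|\le\varepsilon/\Lambda$. Let $\Sigma$ be the finite set of rounded symbols. Let $\mathcal S\subseteq\Sigma^N$ consist of the words
$$
s_i=\big(y_i,[T(x_i,y_i)]\big),\qquad T\in\mathcal N,\quad (y_1,\dots,y_N)\in\mathcal Y^N .
$$
If $I$ is $P$-free, then $P$ is $\delta$-shattered on $(x_i)_{i\in I}$. Let $\Pi$ be the collection of nonempty subsets of $\Sigma$ with at most $J=K+|\mathcal Z|-1$ elements.

*Step 2: blocks.* For each $P\in\Pi$, take a maximal collection of disjoint $P$-free sets of size greater than $\theta N$. Call them the *blocks of $P$*, and let $U_P$ be the set of indices outside them. By maximality, $U_P$ contains no $P$-free set of size greater than $\theta N$.

Call $i$ *regular* if any $K$ blocks containing $i$, not necessarily distinct, share at least $k$ indices. There are at most $|\Pi|/\theta$ blocks in all. Hence at most $k(|\Pi|/\theta)^K$ indices are not regular.

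*Step 3: lists.* If $|P|\ge2$, Lemma 3 gives a collection of functions $c_P:U_P\to P$. If $|P|=1$, let $c_P$ be the constant function. Each choice $c=(c_P)_{P\in\Pi}$ defines lists
$$
L_c(i)=\Sigma\setminus\{c_P(i):P\in\Pi,\ i\in U_P\}.
$$
They have three properties.

- (a) There are at most $\exp(3\sqrt J\,|\Pi|\,\theta^{1/4}N)$ choices of $c$.
- (b) If $P\in\Pi$ and $P\subseteq L_c(i)$, then $i$ lies in a block of $P$. Otherwise $c_P(i)$ would have been removed from the list.
- (c) For every $s\in\mathcal S$, some $c$ has $s_i\in L_c(i)$ for all but $|\Sigma|\theta N$ indices.

For (c), Lemma 3 handles the sets with $|P|\ge2$. For a singleton $P$, the indices $i\in U_P$ with $s_i\in P$ form a $P$-free set, so there are at most $\theta N$ of them.

Set aside $n$ further feature vectors. For each labeling $u\in\mathcal Y^n$ of them, let $f_u:\mathcal X\to\mathcal P(\mathcal Y)$ be the predictor that $A$ produces. An *expert* is a pair $e=(u,c)$, with predictor $f_e=f_u$ and lists $L_e=L_c$. Let $\mathcal E$ be the set of experts.

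*Step 4: one prediction.* Let $i$ be regular and let $w$ be a probability vector on $\mathcal E$. We claim that there are $h\in\mathcal P(\mathcal Y)$ and vectors $a_e\in[-\Lambda,\Lambda]^{\mathcal Z}$ with $\sum_ew_ea_e=0$ such that
$$
1-h(y)-\alpha\big(1-f_e(x_i)(y)\big)-\langle\rho,a_e\rangle\le G+\varepsilon \tag{2}
$$
for every $e$ and every $(y,\rho)\in L_e(i)$.

The left side is affine in $(h,a)$, which ranges over a compact convex set. By the minimax theorem, it suffices to satisfy (2) on average for any given distribution on the triples $(e,y,\rho)$.

Let $\lambda_e$ be the probability of $e$ under such a distribution. When $\lambda_e>0$, let $(p_e,q_e)\in H(L_e(i))$ be the conditional mean of $(\mathbf 1_y,\rho)$. Put
$$
q=\sum_e\lambda_eq_e,\qquad v_e=\lambda_eq_e-w_eq,\qquad W=\sum_e\|v_e\|.
$$
Let $\sigma_e$ be the vector of signs of $v_e$, and take
$$
a_e=\frac2\delta\Big(\sigma_e-\sum_{e'}w_{e'}\sigma_{e'}\Big).
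$$
These vectors satisfy the constraints. Since $\sum_ev_e=0$,
$$
\sum_e\lambda_e\langle q_e,a_e\rangle=\sum_e\langle v_e,a_e\rangle=\frac{2W}{\delta}. \tag{3}
$$

Call $e$ *close* if $\lambda_e>0$ and $\|q_e-q\|\le\delta$. The coordinates of $v_e$ sum to $\lambda_e-w_e$, so
$$
\lambda_e\|q_e-q\|\le\|v_e\|+|\lambda_e-w_e|\le2\|v_e\|.
$$
The experts that are not close therefore have total $\lambda$-probability at most $2W/\delta$.

For a close expert, Carathéodory's theorem gives $P_e\in\Pi$ with $P_e\subseteq L_e(i)$ and $(p_e,q_e)\in H(P_e)$. By (b), the index $i$ lies in a block of $P_e$. For any $K$ close experts these blocks share at least $k$ indices, so their vectors $p_e$ form a $(k,\delta)$-confusion. By Lemma 2, any $K$ of the convex sets
$$
\Big\{h\in\mathcal P(\mathcal Y):1-\langle h,p_e\rangle-\alpha\big(1-\max_yp_e(y)\big)\le G+\varepsilon\Big\},\qquad e\text{ close},
$$
intersect. The simplex has dimension $K-1$, so Helly's theorem gives an $h$ in all of them.

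With this $h$, the quantity $1-\langle h,p_e\rangle-\alpha(1-\langle f_e(x_i),p_e\rangle)$ is at most $G+\varepsilon$ for close experts and at most $1$ for the others. Its average is at most $G+\varepsilon+2W/\delta$. Subtracting (3) proves the claim.

*Step 5: the sequence of predictions.* Start with uniform weights. At a regular index $i$, take $h_i$ and $a_{i,e}$ from Step 4. At any other index, take any $h_i$ and put $a_{i,e}=0$. Predict with $h_i$, observe the noisy label $z_i$, and update
$$
w_e\leftarrow w_e\big(1+\tau a_{i,e}(z_i)\big),\qquad\tau=\varepsilon/\Lambda^2 .
$$
The weights stay positive and sum to one. Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, every expert satisfies
$$
\sum_{i=1}^Na_{i,e}(z_i)\le\frac{\ln|\mathcal E|}{\tau}+\tau\Lambda^2N. \tag{4}
$$

Now let the examples be iid from $D$, with noise $T$. Condition on all feature vectors and clean labels. Let $s$ be the corresponding word of $\mathcal S$. Let $e=(u,c)$, where $u$ is the clean labeling of the points set aside and $c$ is given by (c).

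If $i$ is regular and $s_i\in L_e(i)$, then (2) and the rounding bound give
$$
1-h_i(y_i)-\alpha\big(1-f_e(x_i)(y_i)\big)\le G+2\varepsilon+\mathbb E\big[a_{i,e}(z_i)\mid z_1,\dots,z_{i-1}\big].
$$
At any other index the same inequality holds with $1+\Lambda$ added on the right. Sum over $i$, take expectations, and use (4) and (a). We get
$$
\frac1N\sum_{i=1}^N\mathbb E[1-h_i(y_i)]\le\alpha\operatorname{err}(A,D)+G+3\varepsilon+\xi_1+\xi_2, \tag{5}
$$
where
$$
\xi_1=(1+\Lambda)|\Sigma|\theta+\frac{3\sqrt J\,|\Pi|\,\theta^{1/4}}{\tau},\qquad
\xi_2=\frac1N\Big[(1+\Lambda)k\Big(\frac{|\Pi|}{\theta}\Big)^K+\frac{n\ln K}{\tau}\Big].
$$
Choose $\theta$ so that $\xi_1\le\varepsilon$. Then choose $N$, proportional to $n+k$, so that $\xi_2\le\varepsilon$.

*Step 6: the algorithm $B$.* It takes $n+N-1$ noisy examples and sets aside the first $n$ feature vectors. It inserts the test point at a uniformly random position $i$ among the others and outputs $h_i$. This uses only the feature vectors and the earlier noisy labels. The resulting sequence is iid and independent of $i$, so $\operatorname{err}(B,D,T)$ equals the left side of (5). Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

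**Remark 1.** The lower bound uses only the algorithm that predicts the most frequent label. A family that can be tolerated for this one task can therefore be tolerated for every learning algorithm.

**Remark 2.** Given $k$ and $\delta$ from Lemma 2, the sample size is $(n+k)\operatorname{poly}(1/\varepsilon,1/\delta)$, with degree depending only on $K$ and $|\mathcal Z|$. The running time is exponential. An efficient construction for every $A$ is unlikely, because applying it to Gaussian elimination would learn parities with noise.

### 4.1. Exact Tolerance

Here $\mathcal Z=\mathcal Y$. Measure the distance between two matrices by the largest distance between corresponding rows. Measure the distance between two processes on $x_1,\dots,x_k$ by the largest distance between their matrices at these points.

We say that $\mathcal N$ has *finite capacity* if, for every $\delta>0$, it can be covered on any $k$ points by $e^{o(k)}$ balls of radius $\delta$ centered in $\mathcal N$, uniformly in the points. By [26], this holds exactly when each entry of $T(x)$ ranges over a function class with finite fat-shattering dimension at every scale.

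Let $\mathcal M$ be the closure of the set of tuples $(T_1(x),\dots,T_K(x))$ with $x\in\mathcal X$ and $T_j\in\mathcal N$. Call $(p_1,\dots,p_K)$ a *one-point confusion* if $p_1M_1=\dots=p_KM_K$ for some $(M_1,\dots,M_K)\in\mathcal M$. Repeating a single point in Definition 2 shows that this is a confusion.

**Theorem 4.** *A family is tolerable if and only if it has finite capacity and the vectors in every one-point confusion have a most probable class in common.*

**Proof.** *Sufficiency.* By Theorem 1, it is enough to show that under finite capacity every confusion is a one-point confusion.

Let $P_1,\dots,P_K$ be $\delta$-shattered on $x_1,\dots,x_k$. Fix $j$ and put $r=|P_j|$. Each of the $r^k$ assignments of symbols is matched within $2\delta$ by a center of the cover. So one center $T_j$ matches at least $r^ke^{-o(k)}$ of them.

Suppose that at $t$ indices, $T_j$ fails to match some symbol of $P_j$ within $2\delta$. Then it matches at most $(r-1)^tr^{k-t}$ assignments, and hence $t=o(k)$. For large $k$ there is thus one index at which every $T_j$ matches all the symbols of $P_j$ within $2\delta$.

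Letting $\delta\to0$ gives $(M_1,\dots,M_K)\in\mathcal M$ such that $\rho$ is row $y$ of $M_j$ whenever $(y,\rho)\in P_j$. Then $(p_j,q)\in H(P_j)$ implies $q=p_jM_j$.

*Necessity.* The condition on one-point confusions is necessary by Theorem 1. Suppose that the capacity is not finite. Then for some $\gamma,c_0>0$ and arbitrarily large $N$, there are $N$ points and $e^{c_0N}$ processes that are pairwise more than $\gamma$ apart on them.

Round the matrices to a finite $\delta$-net $\Sigma$ of stochastic matrices, where $\delta<\gamma/4$. Each process becomes a word in $\Sigma^N$. Call a pair in $\Sigma$ *far* if its distance is at least $\gamma/2$. Any two of our processes give a far pair at some index.

Suppose no far pair had a free set of size greater than $\theta N$. Lemma 3 would assign each process a tuple of functions, one for each far pair. Two of our processes would receive different tuples, because a function with values in a pair cannot avoid both members at one index. This would give
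$$
c_0\le3\sqrt2\,|\Sigma|^2\theta^{1/4},
$$
which is false for small $\theta$.

So for each $\delta$, some far pair has arbitrarily large free sets. Let $\delta\to0$ and pass to a convergent subsequence. We obtain matrices $M\ne M'$ such that
$$
P=\{(y,M_y),(y,M'_y):y\in\mathcal Y\}
$$
is $\delta$-shattered on arbitrarily long sequences for every $\delta$. Here $M_y$ denotes row $y$.

Let $\bar M=(M+M')/2$, let $\pi$ be uniform on $\mathcal Y$, and put $q=\pi\bar M$. There are two cases.

- If $\bar M$ is singular, take $\zeta\ne0$ with $\zeta\bar M=0$. Then $(\pi+t\zeta,q)\in H(P)$ for all small $|t|$.
- Otherwise choose $y$ with $M_y\ne M'_y$ and put $\zeta=(M_y-M'_y)\bar M^{-1}$. Let $p=\pi+t\zeta$. Subtract $(t/p(y))(M_y-M'_y)$ from row $y$ of $\bar M$. The new matrix maps $p$ to $q$, and for small $|t|$ the new row lies between $M_y$ and $M'_y$. Again $(p,q)\in H(P)$.

In both cases the coordinates of $\zeta$ sum to zero, because the rows of $\bar M$ sum to one. So $\zeta$ is not constant, and $\pi+t\zeta$ and $\pi-t\zeta$ have no most probable class in common. They form a confusion with $g_1>0$, and Theorem 1 gives $\Delta_1>0$. ∎

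### 4.2. Two Classes

From now on $\mathcal Y=\{+1,-1\}$. Let $\eta_+(x)$ and $\eta_-(x)$ be the flip probabilities of the two labels, and assume that both are at most $\eta_{\max}<1/2$. Put $\beta=1-2\eta_{\max}$.

**Corollary 5.** *Such a family is tolerable if and only if it has finite capacity and the function $\eta_--\eta_+$ is the same for all its members.*

**Proof.** At one point, a clean mean label $\mu$ gives the noisy mean $(1-\eta_+-\eta_-)\mu+c$, where $c=\eta_--\eta_+$. The coefficient of $\mu$ is at least $\beta$. If $c$ is common to all members, the noisy mean determines the sign of $\mu$. This remains true in the closure $\mathcal M$.

Suppose instead that two members have $c<c'$ at some point. Then
$$
\max\{c,\,-1+2\eta'_-\}<\min\{c',\,1-2\eta_+\}.
$$
A noisy mean strictly between these numbers arises from a positive clean mean under the first member, and from a negative one under the second. Now apply Theorem 4. ∎

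The class-conditional correction of [1] depends on the two rates only through their difference. Corollary 5 shows that this difference is exactly the information that is needed.

Now let both labels have the same flip probability $\eta(x)$, and call $b(x)=1-2\eta(x)$ the *reliability*. Consider pairs $b\le b'$ such that, for every $k$ and $\delta$, some $k$ points can be given every pattern of reliabilities from $\{b,b'\}$ within $\delta$. Let $\kappa$ be the supremum of $b'/b$ over these pairs. Then $1\le\kappa\le1/(1-2\eta_{\max})$, and $\kappa=1$ under finite capacity.

**Corollary 6.** *We have $\Delta_\kappa(\mathcal N)=0$, and $\Delta_\alpha(\mathcal N)>0$ whenever $1\le\alpha<(1+\kappa)/2$.*

**Proof.** Take a confusion whose common noisy mean is nonnegative. The other case is symmetric. The reliabilities in each $P_j$ lie in an interval $[b,\kappa b]$, so $\kappa b\,p_j(+1)\ge b\,p_j(-1)$. Predicting $+1$ therefore has error at most $\kappa\min_yp_j(y)$. Hence $g_\kappa\le0$.

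Conversely, take a pair $b,b'$ as above. Mix label $+1$ at reliability $b$ with label $-1$ at reliability $b'$, in the ratio $b':b$. This mixture and its mirror image both have noisy mean zero. They give $g_\alpha=\frac12-\alpha b/(b+b')$. Apply Theorem 1. ∎

### 4.3. Tolerant Risk Minimization

For many families the construction of Theorem 1 can be replaced by ordinary risk minimization. Keep the label-independent rates $\eta(x)\le\eta_{\max}$. Let $\mathcal F$ be a class of binary classifiers. Let $\mathcal C$ consist of the sets $\{x:\eta(x)\ge t\}$ for $\eta\in\mathcal N$ and $t\ge0$. Let $d\ge1$ bound the sum of their VC dimensions.

Write $R$ and $R^\eta$ for the clean and noisy 0–1 risks, and $\hat R$ for the empirical risk on $m$ noisy examples. Let $h[C,f]$ equal $f$ on $C$ and $h$ elsewhere.

**Algorithm 1** (the list procedure of [22, 23], run on noisy labels).

1. Start with any $h\in\mathcal F$, and put $\tau=(d\ln(m+1)/m)^{1/3}$.
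2. Find $(C,f)\in\mathcal C\times\mathcal F$ minimizing $\hat R(h[C,f])$.
3. If this lowers $\hat R$ by more than $\tau$, replace $h$ by $h[C,f]$ and return to step 2. Otherwise output $h$.

**Theorem 7.** *Algorithm 1 solves at most $1/\tau+1$ risk minimization problems. For every $D$ and every $\eta\in\mathcal N$, its output satisfies*
$$
\mathbb E\,R(h)\le\inf_{f\in\mathcal F}R(f)+\frac{C_0}{1-2\eta_{\max}}\Big(\frac{d\ln(m+1)}{m}\Big)^{1/3},
$$
*where $C_0$ is an absolute constant.*

**Proof.** Each replacement lowers $\hat R\in[0,1]$ by more than $\tau$, which gives the first claim. For the second we may assume $\tau\le1$.

Every classifier examined is a decision list with at most $1/\tau+1$ rules. By Sauer's lemma, these lists induce at most $(m+1)^{3d/\tau}$ labelings of $m$ points. Let $\xi$ be the supremum of $|\hat R-R^\eta|$ over them. The Vapnik–Chervonenkis inequality [27] gives
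$$
\mathbb E\,\xi=O\Big(\sqrt{d\ln(m+1)/(\tau m)}\Big)=O(\tau).
$$

Fix $f\in\mathcal F$ and put $\phi(x,y)=\mathbb 1\{h(x)\ne y\}-\mathbb 1\{f(x)\ne y\}$. As in [1], every classifier $h'$ satisfies
$$
R^\eta(h')=\mathbb E_D[\eta(x)]+\mathbb E_D\big[b(x)\mathbb 1\{h'(x)\ne y\}\big].
$$
The stopping rule therefore gives, for every $C\in\mathcal C$,
$$
\mathbb E_D\big[b(x)\mathbb 1_C(x)\phi(x,y)\big]=R^\eta(h)-R^\eta(h[C,f])\le\tau+2\xi. \tag{6}
$$
The unknown weight $1/b$ is a positive combination of indicators of sets in $\mathcal C$:
$$
\frac1{b(x)}=1+\int_\beta^1\mathbb 1\{b(x)\le t\}\,\frac{dt}{t^2}.
$$
The total mass of this combination is $1/\beta$. Integrating (6) against it gives $R(h)-R(f)\le(\tau+2\xi)/\beta$. Take expectations. ∎

Algorithm 1 never estimates $\eta$. Inequality (6) makes its output competitive under every admissible noise correction at once, including the true one.

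### 4.4. Repeated Labels

Let $\mathcal X$ be infinite and $0<\eta_{\max}<1/2$. Suppose each example has $r$ labels, flipped independently with probability $\eta(x)$. Let $\mathcal N_r$ be the family in which $\eta$ is any function with values in $[0,\eta_{\max}]$. Put $I=[-1,-\beta]\cup[\beta,1]$ and
$$
E_r=\min_{\deg Q\le r}\ \max_{t\in I}|\operatorname{sign}(t)-Q(t)|,
$$
where $Q$ ranges over real polynomials.

**Theorem 8.** *For every $r\ge1$, we have $\Delta_1(\mathcal N_r)=E_r/2>0$. For odd $r$,*
$$
\Delta_1(\mathcal N_r)\le\frac1{2\beta}\Big(\frac{\eta_{\max}}{1-\eta_{\max}}\Big)^{(r+1)/2}\le\frac{e^{-\beta r}}{2\beta}.
$$

**Proof.** The symbols that can occur are indexed by the mean $t\in I$ of one noisy label, and the clean label is $\operatorname{sign}(t)$. Any finite sets of them are jointly shattered on distinct points. Two mixtures have the same observed law exactly when their first $r$ moments agree.

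A confusion therefore comes from two finitely supported probability measures on $I$ with the same first $r$ moments. Its clean means $\mu_1,\mu_2$ are their integrals of $\operatorname{sign}(t)$, so $|\mu_1-\mu_2|\le2E_r$. If the means do not have opposite signs, then $g_1=0$. If they do, equalizing the two excess risks gives
$$
g_1=\frac{|\mu_1\mu_2|}{|\mu_1|+|\mu_2|}\le\frac{|\mu_1-\mu_2|}{4}\le\frac{E_r}{2}.
$$

No polynomial equals $\operatorname{sign}(t)$ on $I$, so $E_r>0$. By the Hahn–Banach theorem, some signed measure on $I$ of total variation one annihilates all polynomials of degree at most $r$ and integrates $\operatorname{sign}(t)$ to $E_r$. Its odd part has the same integrals of these functions, so it must also have total variation one.

The positive and negative parts of this odd measure, each doubled, are probability measures with matching moments and $\mu_1=-\mu_2=E_r$. By Carathéodory's theorem we may take them to be finitely supported. Thus $G_1=E_r/2$, and Theorem 1 applies.

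For the bound, put $\omega=(1-\beta)/(1+\beta)=\eta_{\max}/(1-\eta_{\max})$. For $t\in I$ we can write
$$
|t|=\tfrac{1+\beta}{2}\sqrt{1-2\omega s+\omega^2},
$$
where $s\in[-1,1]$ is an affine function of $t^2$. The generating function of the Legendre polynomials $\mathsf P_j$ gives
$$
\operatorname{sign}(t)=\frac{2t}{1+\beta}\sum_{j\ge0}\omega^j\,\mathsf P_j(s).
$$
Truncating at $j=(r-1)/2$ leaves a polynomial of degree $r$ in $t$. Since $|\mathsf P_j(s)|\le1$, the error is at most $\omega^{(r+1)/2}/\beta$. Finally, $\omega\le e^{-2\beta}$. ∎

**Remark 3.** No finite number of labels per example gives exact tolerance to unrestricted rates. This is consistent with the identifiability result of [15], which uses the joint law of the labels at a fixed point. A finite sample need not reveal that law.

**Remark 4.** Suppose an odd number $r$ of labels is first merged by majority vote. The result is one label with maximum noise rate $\eta'$, and Pinsker's inequality gives $\eta'\ge\frac12-\beta\sqrt{r/2}$. Since $E_1=\omega$, Theorem 8 shows that the loss of accuracy is then $\eta'/(2(1-\eta'))$. Making it small requires $r=\Omega(\beta^{-2})$. If the labels are kept separate, any odd $r\ge\beta^{-1}\ln(1/(\beta\varepsilon))$ brings it below $\varepsilon$. This comparison concerns labels per example. The number of examples needed may grow quickly with $r$.

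## 5. Examples

### 5.1. The Class Must Be Enlarged

Let $\mathcal X$ have two equally likely points, and let $\mathcal F$ contain the two constant classifiers. Consider two problems. In the first, the reliabilities are $(1,\beta)$ and the clean mean labels are $(\beta,-1)$. In the second, the reliabilities are $(\beta,1)$ and the clean mean labels are $(1,-\beta)$.

Both have noisy means $(\beta,-\beta)$, so no amount of data identifies the noise. Their best constant classifiers are opposite, and the wrong one has excess risk $\eta_{\max}$. Any method that returns a member of $\mathcal F$ thus has expected excess risk at least $\eta_{\max}/2$ on one of the problems, whatever loss or noise estimate it uses.

Yet this family is tolerable, and the excess risk of Algorithm 1 tends to zero. Exact tolerance without separability can therefore require leaving the class with which we compete.

### 5.2. Some Families of Noise

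The table lists two-class families on $\mathbb R^d$, $d\ge2$, with all rates at most $\eta<1/2$.

| What is known about the noise | $\Delta_1$ |
|---|---|
| Uniform, with unknown rate | $0$ |
| An unknown rate in each quadrant of the first two features, as in the experiments of [1] | $0$ |
| The rate is an unknown monotone function of an unknown linear form | $0$ |
| Class-conditional, with known difference of rates | $0$ |
| Class-conditional, with both rates unknown | $\eta/(2(1-\eta))$ |
| The rate is an arbitrary function of $x$ | $\eta/(2(1-\eta))$ |

The first four rows follow from Corollary 5. In the third, the level sets are halfspaces, so rounding the rates and applying Sauer's lemma gives finite capacity. The last row is Theorem 8 with $r=1$.

The fifth family uses the same symbols as the last, so its value is no larger. The rates $(\eta,0)$ and $(0,\eta)$ give a one-point confusion with clean means $\pm\eta/(1-\eta)$, which attains that value. Thus two unknown numbers can be as harmful as an arbitrary unknown function, while the nonparametric family in the third row costs nothing.

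## 6. Conclusions and Future Work

We determined the optimal degree of noise tolerance for every family of noise processes. Exact tolerance requires neither separability nor identification of the noise. It requires only that the family have finite capacity and leave the Bayes class identifiable at single points. For two classes and noise rates whose level sets form a VC class, risk minimization over decision lists achieves it.

Our general construction takes exponential time, and Algorithm 1 assumes that its risk minimization problems can be solved. It would be useful to know which tolerable families admit polynomial-time algorithms for linear classifiers. The best dependence of the sample size on the accuracy in Theorem 1 also remains open, as does the trade-off between examples and labels per example in Theorem 8.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 2.** Suppose the lemma fails. Then for every $k$ there is a $(k,1/k)$-confusion with $g_\alpha>G_\alpha+\varepsilon$.

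Nonempty subsets of $\delta$-shattered sets are $\delta$-shattered. By Carathéodory's theorem, we may therefore write each $(p_j,q_j)$ as a convex combination of $J=K+|\mathcal Z|-1$ symbols, allowing repetitions, and discard the other symbols. Pass to a subsequence on which the labels of these symbols are constant and their vectors $\rho$ and weights converge.

The limiting sets are jointly shattered. Indeed, given $k_0$ and $\delta_0$, we can use the first $k_0$ points of a sufficiently late sequence. The vectors $q_j$ have a common limit, so the limits of the $p_j$ form a confusion. By continuity its value is at least $G_\alpha+\varepsilon$, a contradiction. ∎

**Proof of Lemma 3.** We use the fact that an $N$-element set has at most $e^{2\sqrt uN}$ subsets of size at most $uN$. This follows from the entropy bound when $u\le1/2$, and from the bound $2^N$ otherwise.

For $\mathcal S'\subseteq\mathcal S$, let $F(\mathcal S',i)$ count the subsets of $U\cap\{i,\dots,N\}$ that are $P$-free with respect to $\mathcal S'$. The empty set counts exactly when $\mathcal S'$ is nonempty. For $i\in U$ and $a\in P$, put $\mathcal S'_a=\{s\in\mathcal S':s_i=a\}$. Then
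$$
\sum_{a\in P}F(\mathcal S'_a,i+1)\le(r-1)F(\mathcal S',i). \tag{7}
$$
To see this, take a set $I$ that is counted $j\ge1$ times on the left. It is free with respect to $\mathcal S'$, which accounts for it if $j\le r-1$. If $j=r$, then $I\cup\{i\}$ is also free with respect to $\mathcal S'$, and $r\le2(r-1)$.

Fix $s\in\mathcal S$. Start with $\mathcal S'=\mathcal S$ and visit the indices of $U$ in increasing order. At $i$, choose $a\in P$ minimizing $F(\mathcal S'_a,i+1)$, breaking ties by a fixed order.

- If $s_i\ne a$, put $c(i)=a$ and leave $\mathcal S'$ unchanged.
- If $s_i=a$, call $i$ a *hit*. Let $c(i)$ be the first element of $P\setminus\{a\}$, and replace $\mathcal S'$ by $\mathcal S'_a$.

In both cases $c(i)\ne s_i$, and $s$ remains in $\mathcal S'$.

The count $F$ starts at no more than $e^{2\sqrt\theta N}$, never increases, and stays at least one. By (7), each hit multiplies it by at most $1-1/r$. So there are at most $2r\sqrt\theta N$ hits.

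The set of hits determines the whole run, and hence determines $c$. The number of possible functions $c$ is therefore at most $\exp(2\sqrt{2r}\,\theta^{1/4}N)\le\exp(3\sqrt r\,\theta^{1/4}N)$. ∎

## References

[1] A. Ghosh, N. Manwani, P. S. Sastry, Making risk minimization tolerant to label noise, *Neurocomputing* 160 (2015). arXiv:1403.3610.

[2] N. Manwani, P. S. Sastry, Noise tolerance under risk minimization, *IEEE Transactions on Cybernetics* 43 (2013).

[3] A. Ghosh, H. Kumar, P. S. Sastry, Robust loss functions under label noise for deep neural networks, AAAI, 2017.

[4] B. van Rooyen, A. K. Menon, R. C. Williamson, Learning with symmetric label noise: The importance of being unhinged, NIPS, 2015.

[5] A. K. Menon, B. van Rooyen, N. Natarajan, Learning from binary labels with instance-dependent corruption, arXiv:1605.00751.

[6] T. I. Cannings, Y. Fan, R. J. Samworth, Classification with imperfect training labels, *Biometrika* 107 (2020).

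[7] P. Massart, É. Nédélec, Risk bounds for statistical learning, *Annals of Statistics* 34 (2006).

[8] H. Im, P. Grigas, Binary classification with instance and label dependent label noise, arXiv:2306.03402.

[9] Y. Zhu, J. Zhang, A. Gangrade, C. Scott, Label noise: Ignorance is bliss, NeurIPS, 2024.

[10] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari, Learning with noisy labels, NIPS, 2013.

[11] C. Scott, G. Blanchard, G. Handy, Classification with asymmetric label noise: Consistency and maximal denoising, COLT, 2013.

[12] S. Bakshi, S. Maity, Bayes classifier cannot be learned from noisy responses with unknown noise rates, arXiv:2304.06574.

[13] L. Ralaivola, F. Denis, C. N. Magnan, CN = CPCN, ICML, 2006.

[14] X. Xia et al., Part-dependent label noise: Towards instance-dependent label noise, NeurIPS, 2020.

[15] Y. Liu, H. Cheng, K. Zhang, Identifiability of label noise transition matrix, ICML, 2023.

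[16] M. Hopkins, D. M. Kane, S. Lovett, G. Mahajan, Realizable learning is all you need, *TheoretiCS* 3 (2024).

[17] N. Alon, S. Hanneke, R. Holzman, S. Moran, A theory of PAC learnability of partial concept classes, FOCS, 2021.

[18] D. Kerr, H. Li, Independence in topological and C\*-dynamics, *Mathematische Annalen* 338 (2007).

[19] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, U. Wieder, Omnipredictors, ITCS, 2022.

[20] G. Blanc, Robust learning with optimal error, arXiv:2604.02555.

[21] N. Cesa-Bianchi, Y. Mansour, G. Stoltz, Improved second-order bounds for prediction with expert advice, *Machine Learning* 66 (2007).

[22] C. Tosh, D. Hsu, Simple and near-optimal algorithms for hidden stratification and multi-group learning, ICML, 2022.

[23] I. Globus-Harris, M. Kearns, A. Roth, An algorithmic framework for bias bounties, FAccT, 2022.

[24] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold, Universal adaptability: Target-independent inference that competes with propensity scoring, *PNAS* 119 (2022).

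[25] K. Tian, W. Kong, G. Valiant, Learning populations of parameters, NIPS, 2017.

[26] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler, Scale-sensitive dimensions, uniform convergence, and learnability, *Journal of the ACM* 44 (1997).

[27] L. Devroye, G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, 2001.
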